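\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Augmented Graph $k$-Clustering from a Predicted Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented clustering algorithms usually receive a predicted label for every point. Fan and Shin showed that, in general metrics, labels with error rate $\alpha$ yield a $(1+O(\alpha^{1/q}))$-approximation for $k$-median ($q=1$) and $k$-means ($q=2$). We ask whether the predictor has to name the clusters at all. Our predictor supplies only a graph $H$, such as an ordering, a dendrogram or a spanning tree. The promise is that the clusters, apart from an $\alpha$ fraction of each, lie in some disjoint connected subgraphs of $H$. If $H$ has bounded treewidth, we obtain a deterministic $(1+O(\alpha^{1/q})+\varepsilon)$-approximation in polynomial time for every fixed $\varepsilon>0$. The algorithm opens at most $k$ centers, pays for every point, and needs no assumption on cluster sizes or separation. In contrast, a planar prediction can be worthless even when $\alpha=0$. Unless $\mathrm{P}=\mathrm{NP}$, predictions from a minor-closed class therefore allow ratios tending to $1$ exactly when the class has bounded treewidth.
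\end{abstract}

\section{Introduction}

In graph $k$-clustering we choose $k$ vertices of a weighted graph as centers, and each vertex pays the $q$-th power of its distance to the nearest one. The cases $q=1$ and $q=2$ are metric $k$-median and $k$-means. Local search gives a constant factor for every fixed $q$~\cite{GT}, but there is no approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For $k$-median with a specified set of candidate centers, a recent preprint identifies the best possible factor as $1+2/e$~\cite{OAI}.

Predictions offer a way around this barrier. Ergun et al.~\cite{Ergun} assumed predicted labels with precision and recall $1-\alpha$ on every cluster, and obtained a $(1+O(\alpha))$-approximation for Euclidean $k$-means with large clusters. Gamlath et al.~\cite{Gamlath} studied related noise models. Nguyen et al.~\cite{NCN} removed the size condition, and later work improved the running time~\cite{Huang,Cheng}. Fan and Shin~\cite{FS} carried the model to graphs, where they proved the ratio $1+O(\alpha^{1/q})$ for $q\in\{1,2\}$ and clusters of any size. They also remarked that other kinds of predictors had not been explored.

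Their setting suggests a candidate. An optimal clustering of a graph is given by a shortest-path forest, so it can be obtained by deleting $k-1$ edges from a suitable spanning tree. A predictor could supply such a tree and leave the cuts to the algorithm. Similarly, many learning methods output a hierarchy or an ordering of the data, which is meant to serve many values of $k$.

Trees without errors are well understood. Dynamic programming finds the best pruning of a hierarchy~\cite{ABS} and the best partition of a tree into $k$ subtrees~\cite{MM,Eube}, even if some points may be discarded at no cost~\cite{CG}. Hierarchies that contain the target only approximately go back to Balcan, Blum and Vempala~\cite{BBV}. The closest cost guarantee we know is due to Balcan and Liang~\cite{BL}. Suppose that the optimal $k$-median clustering changes on at most $\delta n$ points under perturbations by a factor larger than $2+\sqrt3$. They build a tree and extract a $(1+O(\delta n/s))$-approximation from it, provided that the size $s$ of the smallest cluster is large compared with $\delta n$.

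Each line of work thus needs something strong:
\begin{enumerate}
\item The label-based algorithms tolerate errors in any metric, but the predictor must identify the $k$ clusters.
\item The tree-based algorithms identify the clusters themselves, but they need an exact tree, free outliers, or a stable instance with large clusters.
\end{enumerate}

We show that neither requirement is necessary, and we determine how far the prediction can be weakened.
\begin{enumerate}
\item \textbf{Trees in Place of Labels.} A predicted tree with error rate $\alpha$ gives a $(1+O(\alpha^{1/q})+\varepsilon)$-approximation in every metric and for every integer $q\ge1$ (Theorem~\ref{thm:main}). The same holds for predicted graphs of bounded treewidth, and the ratio does not depend on the treewidth. Labels, orderings and dendrograms are special cases. Only recall is required, and $\alpha$ need not be known.
\item \textbf{A Treewidth Dichotomy.} In the worst case, a planar prediction is no better than no prediction (Theorem~\ref{thm:planar}). Hence bounded treewidth characterizes the useful minor-closed classes (Theorem~\ref{thm:dichotomy}).
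\end{enumerate}

For each fixed $\alpha>0$, this gives a polynomial-time guarantee of the same order as that of~\cite{FS} from a much weaker predictor. The exponent of our running time grows with $1/\varepsilon$, so their algorithm remains far faster when labels are available. We do not optimize constants or study whether the order $\alpha^{1/q}$ can be improved.

\subsection*{High-level Idea}

The obvious approach is to cut the tree optimally and use the parts as labels. This already fails on a path. Put $m$ points at each of the positions $0$, $1$ and $m+2$ on a line, and let $k=3$. Order the points from left to right, except that one point of the last group comes first. The error rate is $1/m$ and the optimum is $0$. However, the cheapest three intervals isolate the stray point and merge the first two groups.

We therefore let a point leave the tree. It becomes a \emph{guest} of a center $a$ of a fixed constant-factor solution, and pays its distance to $a$. This understates its cost if we open nothing near $a$. Let $\beta_a$ measure the guest load of $a$, and let $g_a$ measure how far we may move away from $a$. We show that the understatement can be repaired at a price of order $\ip{\beta}{g}$, plus a term linear in $\beta$.

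The target clustering has small load everywhere and small total $g$. We do not know its vector $g$, and a dynamic program cannot track $k$ loads. For fixed $g$, however, the price is linear and a dynamic program applies. We thus run local search over $g$. A local optimum is good unless it overloads the centers that the target moves. An outer multiplicative-weights loop ensures that, in some round, it does not.

\section{Preliminary}

\subsection{Problem Definition}

Fix an integer $q\ge1$. \emph{All hidden constants depend only on $q$.} Let $G$ be a connected graph on $n$ vertices $V$, with nonnegative rational edge weights and shortest-path distance $d$. For $C\subseteq V$ let
\[
\cost(C)=\sum_{x\in V}d(x,C)^q,
\]
where $d(x,\emptyset)=\infty$. Let $\OPT$ be the minimum over $|C|\le k$. A \emph{target} is a partition of $V$ into at most $k$ nonempty clusters $S_i$, together with centers $c_i\in V$. Its cost is $Z^*=\sum_i\sum_{x\in S_i}d(x,c_i)^q$. A target need not be optimal.

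\subsection*{Useful Notations}

We write $r^+=\max(r,0)$. By convexity, for $r,s\ge0$ and $0<\eta\le1$,
\begin{equation}\label{eq:tri}
(r+s)^q\le(1+\eta)^{q-1}\bigl(r^q+\eta^{1-q}s^q\bigr).
\end{equation}
We use the case $\eta=1$ without comment. A \emph{subtree} is a connected set of nodes of a tree. Its \emph{boundary edges} are the edges with exactly one end in it.

\subsection*{Learning-Augmented Setting}

A \emph{prediction} is an unweighted graph $H$ with $V\subseteq V(H)$. It may have auxiliary vertices, and it need not be related to $G$. It has \emph{error rate at most $\alpha$} for a target if there are pairwise disjoint sets $P_i\subseteq V(H)$, each inducing a connected subgraph, such that
\[
|S_i\cap P_i|\ge(1-\alpha)|S_i|\qquad\text{for every }i.
\]
The algorithm receives $H$ but not the sets $P_i$. Besides spanning trees, the model includes the following predictors.
\begin{itemize}
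\item \emph{Labels.} Join each label class into a path. The predictor of~\cite{FS} becomes a forest with error rate at most $\alpha$.
\item \emph{Orderings.} Here $H$ is a path, and the $P_i$ are unknown intervals.
\item \emph{Dendrograms.} Here $H$ is a rooted tree with leaves $V$. By the next lemma, it suffices that every cluster resembles some node. These nodes need not form a pruning.
\end{itemize}

\begin{lemma}
Let $\alpha<1/2$. Suppose that each $S_i$ is matched to a node of a dendrogram whose leaf set $N_i$ satisfies $|N_i\cap S_i|\ge(1-\alpha)\max(|N_i|,|S_i|)$. Then the dendrogram has error rate at most $3\alpha$.
\end{lemma}

\begin{proof}
The matched nodes are distinct because $\alpha<1/2$. Let $P_i$ consist of the nodes whose lowest matched ancestor, possibly the node itself, is the $i$-th one. These sets are disjoint and connected.

A point of $S_i\setminus P_i$ lies either outside $N_i$, or in $N_j$ for a highest matched node $j$ strictly below the $i$-th. There are at most $\alpha|S_i|$ points of the first kind. Since $|N_j\cap S_i|\le|N_j\cap S_j|$, there are at most $|N_i\setminus S_i|\le\frac{\alpha}{1-\alpha}|S_i|\le2\alpha|S_i|$ of the second.
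\end{proof}

\section{Learning-Augmented $k$-Clustering from a Tree}

\noindent\textbf{Comparison with Prior Work.}
The algorithm of~\cite{FS} estimates one center from each label class. We have no classes, so all centers must be chosen together. Our inner dynamic program is of the kind used in~\cite{MM,CG}. Exchanging balanced groups of small regions, and paying for their boundaries by deleting other centers, comes from the local-search schemes for planar and doubling metrics~\cite{CKM,FRS}. Those schemes use separators of the metric. Here the metric is arbitrary, and guests cross the separators of $H$ freely. We also use the principle that two good solutions either nearly agree or have many dispensable centers; see~\cite{CKM,FLNS}. The new ingredients are the bound on the cost of guests and the search that controls it.

The algorithm has an accuracy parameter $\eta\le1/8$, which is a power of two. It uses the following objects.

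\paragraph{The baseline.}
Compute at most $k$ centers $A$ with $Z:=\cost(A)=O(\OPT)$. This takes deterministic polynomial time~\cite[Theorem 3.2 and Section 1.1]{GT}. Keep only one of any centers at distance zero from each other. While $|A|<k$ and the cost is positive, add a vertex at positive distance from $A$ and update $Z$. The cases $k=1$ and $Z=0$ are trivial, so assume $|A|=k\ge2$ and $Z>0$.

Assign each point to a nearest center. This gives nonempty \emph{cells} $V_a$ for $a\in A$. Put
\[
n_a=|V_a|,\qquad R_a=\sum_{x\in V_a}d(x,a)^q,\qquad D_a=d(a,A\setminus\{a\})>0.
\]
Let $\lambda>0$ be the rational solution of $\sum_a(\lambda-n_aD_a^q)^+=Z$. The algorithm uses only $q$-th powers of distances, so we may rescale and \emph{assume $\lambda=1$}. Then
\begin{equation}\label{eq:count}
|Y|\le Z+\sum_{a\in Y}n_aD_a^q\qquad\text{for every }Y\subseteq A.
\end{equation}
In these units a surplus center costs $O(1)$ to remove (Lemma~\ref{lem:remove}), so we can add numbers of centers to costs.

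\paragraph{The tree.}
Suppose $H$ has treewidth less than $\omega$. Compute a tree decomposition $\T$ with bags of size at most $\omega$~\cite{Bod}. \emph{Place} each $x\in V$ at one node $\nu(x)$ whose bag contains it. For each $a\in A$, choose as its \emph{anchor} a centroid $v_a$ of its cell: at most half of $V_a$ is placed in any component of $\T-v_a$.

For the analysis, let $Q_i$ be the subtree of nodes whose bags meet $P_i$. Then:
\begin{itemize}
\item[(T1)] Every node lies in at most $\omega$ of the subtrees $Q_i$.
\item[(T2)] At most $\alpha|S_i|$ points of $S_i$ are placed outside $Q_i$.
\item[(T3)] If more than half of $V_a$ is placed in $Q_i$, then $v_a\in Q_i$.
\end{itemize}
Splitting a node into adjacent copies with the same bag preserves these properties. So we may assume that $\T$ is rooted, that each node has at most two children, and that the anchors are distinct.

\paragraph{Plans.}
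A \emph{plan} $\xi$ gives each node $v$ a set $\sigma(v)\subseteq V$ of at most $\omega$ centers. It also declares each point $x$ to be either \emph{local} or a \emph{guest} of a \emph{host} $h(x)\in A$. A local point pays $\ell_x=d(x,\sigma(\nu(x)))^q$, and a guest pays $\ell_x=d(x,h(x))^q$. Define
\[
\ell=\sum_x\ell_x,\qquad
\beta_a=\eta^{1-q}\,\frac{|h^{-1}(a)|}{n_a},\qquad
\kappa=\sum_v\bigl|\sigma(v)\setminus\sigma(\mathrm{parent}(v))\bigr|,
\]
where the root's term is the size of its set. A \emph{piece} is a center $c$ together with a component of $\{v:c\in\sigma(v)\}$. Thus $\kappa$ counts each piece once, at its top node.

A \emph{slack vector} is an element $g\in\{0,\eta^q,2\eta^q,\dots,1\}^A$. A plan \emph{obeys} $g$ if, for every $a\in A$,
\begin{align}
g_a<1&\ \Longrightarrow\ n_a\,d(a,\sigma(v_a))^q\le2^{q+1}R_a+g_a,\label{eq:obey1}\\
g_a=0&\ \Longrightarrow\ d(a,\sigma(v_a))<D_a/2.\label{eq:obey2}
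\end{align}
For a price vector $p\in\mathbb{R}_{\ge0}^A$, set
\begin{align*}
\Phi(\xi,g)&=\ell+K\ip{\beta}{R+g}+K(\kappa-k)^+,\\
F_p(\xi,g)&=\ell+K\ip{\beta}{R+g+p}+2K(\kappa-k)^++2K\eta\|g\|_1.
\end{align*}
Let $F_p(g)$ be the minimum of $F_p(\xi,g)$ over plans that obey $g$.

The constants $K$ and $M$ and the integer $t=\Theta(\omega\eta^{-q-1})$ are fixed in Lemmas~\ref{lem:realize}, \ref{lem:target} and~\ref{lem:exchange}, respectively. Put $b=n\eta^{1-q}$, $\tau=\eta/b$ and $J=\lceil\tau^{-2}\ln k\rceil$.

\begin{algorithm}[H]
\caption{$k$-clustering from a predicted graph}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $G$, $k$, a prediction $H$, and an accuracy $\eta$
\STATE Compute the baseline and the tree. Set $w_a\gets1$ for all $a\in A$.
\FOR{$j=1$ to $J$}
\STATE $p\gets MZ\,w/\|w\|_1$ and $(\xi,g)\gets\textsc{GetPlan}(p)$.
\STATE If $\Phi(\xi,g)\le2Z$, record the centers given by Lemma~\ref{lem:realize}.
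\STATE $w_a\gets w_a(1+\tau\beta_a/b)$ for all $a$, where $\beta$ is the load vector of $\xi$.
\ENDFOR
\STATE \textbf{Return} the cheapest of $A$ and the recorded solutions.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{GetPlan}}\label{alg:plan}
\begin{algorithmic}[1]
\REQUIRE A price vector $p\ge0$ with $\|p\|_1=MZ$
\STATE $g\gets0$.
\WHILE{some slack vector $g'$ differs from $g$ in at most $t^2$ coordinates and satisfies $F_p(g')<F_p(g)-\eta Z/|\T|$}
\STATE $g\gets g'$.
\ENDWHILE
\STATE \textbf{Return} $(\xi,g)$, where $\xi$ attains $F_p(g)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix an integer $q\ge1$. There is a deterministic algorithm that takes $G$, $k$, a prediction $H$ of treewidth less than $\omega$, and $\varepsilon\in(0,1)$, and returns a set $C$ of at most $k$ centers with the following property. For every $\alpha\in[0,1]$ and every target for which $H$ has error rate at most $\alpha$,
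\[
\cost(C)\le\bigl(1+O(\alpha^{1/q})+\varepsilon\bigr)Z^*.
\]
Moreover, $\cost(C)=O(\OPT)$ whatever the error rate. On inputs of length $L$, the running time is $(L/\varepsilon)^{O(\omega^2/\varepsilon^{2q+2})}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a target. If $Z^*>Z$, then $A$ is already good enough, so assume $Z^*\le Z$. Until the final step, assume also that $\alpha\le\eta^q$.

We first show that a plan with small $\Phi$ yields a good solution. This requires removing surplus centers.

\begin{lemma}\label{lem:remove}
There is a constant $\Lambda$ with the following property. Given $C\subseteq V$ with $\cost(C)\le2^qZ$, one can find in polynomial time at most $k$ centers of cost at most $\cost(C)+\Lambda(|C|-k)^+$.
\end{lemma}

\begin{proof}
Assume $|C|=k+r$ with $r>0$. Since $\lambda=1$, at least $Z$ centers $a\in A$ satisfy $n_aD_a^q<1$. Join each center of $A$ to a nearest other center, breaking ties by a fixed order. The resulting simple graph is a forest, so it has a proper two-coloring. Hence one color contains $m\ge Z/2$ centers with $n_aD_a^q<1$. Delete these from $A$ to obtain $B$. The chosen neighbor of each deleted center survives, so
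\[
|B|=k-m,\qquad \cost(B)\le2^{q-1}(Z+m)=O(m).
\]

For each center of $B$, mark a nearest center of $C$. At least $m+r$ centers of $C$ remain unmarked. Every point $x$ is within distance $2d(x,B)+d(x,C)$ of a marked center. Charge the $q$-th power of this quantity to the center of $C$ that serves $x$. The total charge is $O(\cost(B)+\cost(C))=O(m)$. Deleting the $r$ unmarked centers of least charge therefore adds at most $\frac{r}{m+r}\,O(m)=O(r)$ to the cost.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $K$ be a sufficiently large constant. If $\xi$ obeys $g$ and $\Phi(\xi,g)\le2Z$, then one can find in polynomial time at most $k$ centers of cost at most $(1+\eta)^{q-1}\Phi(\xi,g)$.
\end{lemma}

\begin{proof}
Write $\mu=(1+\eta)^{q-1}\le2^{q-1}$ and $\ell(V_a)=\sum_{x\in V_a}\ell_x$. Define
\[
A'=\{a:g_a=1,\ \beta_a>4^{-q}\},\qquad
A''=\{a:\ell(V_a)>R_a+\Lambda\},
\]
and let $C=A'\cup A''\cup\bigcup_v\sigma(v)$. Then
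\begin{equation}\label{eq:surplus}
(|C|-k)^+\le(\kappa-k)^++4^q\ip{\beta}{g}+|A''|.
\end{equation}
The set $C$ is nonempty. Indeed, if every $\sigma(v)$ is empty, then every $g_a$ equals $1$ and every point is a guest, so some $\beta_a\ge1$ and $A'\neq\emptyset$.

Let $e_x=\eta^{1-q}d(h(x),C)^q$ for a guest and $e_x=0$ for a local point, and write $e(X)=\sum_{x\in X}e_x$. By~\eqref{eq:tri},
\begin{equation}\label{eq:point}
d(x,C)^q\le\mu(\ell_x+e_x).
\end{equation}
Grouping the guests by host gives
\[
e(V)=\sum_a\beta_a\,n_a\,d(a,C)^q.
\]
We bound each term. It is zero if $a\in A'\cup A''$. If $g_a<1$, it is at most $\beta_a(2^{q+1}R_a+g_a)$ by~\eqref{eq:obey1}. In the remaining case we have $g_a=1$, $\beta_a\le4^{-q}$ and $\ell(V_a)\le R_a+\Lambda$. Then~\eqref{eq:point} gives
\[
n_a\,d(a,C)^q\le2^{q-1}\sum_{x\in V_a}\bigl(d(x,a)^q+d(x,C)^q\bigr)
\le4^{q-1}\bigl(2R_a+\Lambda g_a+e(V_a)\bigr).
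\]
So this term is at most $O(\beta_a(R_a+g_a))+e(V_a)/4$. Summing over $a$ and moving $e(V)/4$ to the left yields
\begin{equation}\label{eq:guests}
e(V)=O\bigl(\ip{\beta}{R+g}\bigr).
\end{equation}

For $a\in A''$, the cell $V_a$ costs at most $R_a<\ell(V_a)-\Lambda$ in the solution $C$. Applying~\eqref{eq:point} to the other cells, we get $\cost(C)+\Lambda|A''|\le\mu(\ell+e(V))$. Together with~\eqref{eq:surplus} and~\eqref{eq:guests}, this shows that for a large enough constant $K$,
\[
\cost(C)+\Lambda(|C|-k)^+\le\mu\,\Phi(\xi,g).
\]
In particular $\cost(C)\le2^qZ$, and Lemma~\ref{lem:remove} finishes the proof.
\end{proof}

Next we turn the target into a plan. The important point is that its total slack is $O(Z)$, which can be far smaller than $k$.

\begin{lemma}\label{lem:target}
There is a constant $M$ such that the following holds. There are a slack vector $g^*$ and a random plan $\xi^*$, in which only the choice of hosts is random, such that $\xi^*$ obeys $g^*$ and
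\[
\|g^*\|_1\le MZ,\qquad \kappa^*\le k,\qquad
\E\,\ell^*\le Z^*+O(\eta Z),\qquad \E\,\beta^*_a\le\eta\quad(a\in A).
\]
\end{lemma}

\begin{proof}
For $x\in V_a\cap S_i$ put $u(x)=d(a,c_i)^q$. Then $\sum_xu(x)\le2^{q-1}(Z+Z^*)=O(Z)$. Let $\bar u_i$ be the mean of $u$ over $S_i$.

\emph{Step 1: matching cells to clusters.}
Say that $S_i$ \emph{belongs} to $a$ if more than half of $S_i$ lies in $V_a$. Call $a$ \emph{loose} if at least $n_a/4$ points of $V_a$ lie in clusters that do not belong to $a$.

Suppose that $x\in V_a\cap S_i$ and that $S_i$ does not belong to $a$. Every $y\in S_i\setminus V_a$ satisfies $D_a^q\le2^{q-1}(u(x)+u(y))$, and these points form at least half of $S_i$. Averaging over $y$ gives $D_a^q\le2^{q-1}(u(x)+2\bar u_i)$. Summing over all such $x$, we obtain
\[
\sum_{a\text{ loose}}n_aD_a^q\le12\cdot2^{q-1}\sum_xu(x)=O(Z).
\]
By~\eqref{eq:count}, there are $O(Z)$ loose centers.

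At least one cluster belongs to each center that is not loose. Each cluster belongs to at most one center, and there are at most $k=|A|$ clusters. Hence the non-loose centers with two or more clusters are no more numerous than the loose centers. Call $a$ \emph{stable} if it is not loose and exactly one cluster belongs to it. We have shown that all but $O(Z)$ centers are stable.

Let $a$ be stable, with cluster $S_i$. Then $|V_a\cap S_i|>3n_a/4$ and $|S_i|<2n_a$. By (T2), more than $(3/4-2\alpha)n_a\ge n_a/2$ points of $V_a$ are placed in $Q_i$. So $v_a\in Q_i$ by (T3). Put $\gamma_a=n_ad(a,c_i)^q$. Then
\[
\sum_{a\text{ stable}}\gamma_a\le\tfrac43\sum_xu(x)=O(Z).
\]

\emph{Step 2: the slack vector.}
Call a stable center \emph{pinned} if $d(a,c_i)\le\eta D_a$. Every other stable center satisfies $n_aD_a^q<\eta^{-q}\gamma_a$, so by~\eqref{eq:count} there are $O(\eta^{-q}Z)$ of them.

Set $g^*_a=0$ if $a$ is pinned, and $g^*_a=1$ if $a$ is not stable. Otherwise let $g^*_a$ be $\min(1,\gamma_a)$ rounded up to a multiple of $\eta^q$, which is positive. The rounding adds $\eta^q\cdot O(\eta^{-q}Z)$ in total. Thus $\|g^*\|_1\le MZ$ for a constant $M$.

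\emph{Step 3: the centers.}
If $a$ is pinned and $\gamma_a>2^{q+1}R_a$, replace the center $c_i$ of its cluster by $a$. The points of $S_i\cap V_a$ previously paid at least
\[
\sum_{x\in S_i\cap V_a}\bigl(2^{1-q}d(a,c_i)^q-d(x,a)^q\bigr)\ge2^{-q}\gamma_a-R_a\ge R_a,
\]
and they now pay at most $R_a$. A point $x\in S_i\setminus V_a$ has $d(x,a)\ge D_a/2$, and hence $d(x,c_i)\ge(1-2\eta)d(x,a)$. Write $c'_i$ for the centers after all replacements. The target with these centers has cost $Z'\le(1-2\eta)^{-q}Z^*$.

Let $\sigma^*(v)=\{c'_i:v\in Q_i\}$. These sets have size at most $\omega$ by (T1), and $\kappa^*\le k$ because each $Q_i$ is connected. Since $v_a\in Q_i$ for each stable $a$ with cluster $S_i$, conditions~\eqref{eq:obey1} and~\eqref{eq:obey2} hold for $g^*$.

\emph{Step 4: the guests.}
A point $x\in S_i$ is local if it is placed in $Q_i$. Otherwise it picks a uniformly random $y\in S_i$ and becomes a guest of the center whose cell contains $y$. By (T2), each $y$ is picked at most $\alpha$ times in expectation. Hence $\E\,\beta^*_a\le\eta^{1-q}\alpha\le\eta$.

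Such a guest is within distance $d(x,c'_i)+\bigl(d(y,c'_i)+d(y,A)\bigr)$ of its host. By~\eqref{eq:tri},
\[
\E\,\ell^*\le(1+\eta)^{q-1}\Bigl(Z'+\eta^{1-q}\alpha\,2^{q-1}(Z'+Z)\Bigr)\le Z^*+O(\eta Z).\qedhere
\]
\end{proof}

We now compare a local optimum with the target. Note that $g^*$ does not depend on the prices.

\begin{lemma}\label{lem:exchange}
Let $t=c\,\omega\eta^{-q-1}$ for a sufficiently large integer constant $c\ge6$. The output $(\xi,g)$ of $\textsc{GetPlan}(p)$ satisfies
\[
\Phi(\xi,g)\le Z^*+O(\eta Z)+K\ip{\beta}{g^*-p}.
\]
\end{lemma}

\begin{proof}
Put $W=Z+\|g\|_1+(\kappa-k)^+$. We cut $\T$ into regions and replace $\xi$ by $\xi^*$ on a few of them.

\emph{Step 1: tokens.}
For each $a$ with $g_a=0$, use~\eqref{eq:obey2} to match $a$ to a piece of $\xi$ that contains $v_a$ and whose center is at distance less than $D_a/2$ from $a$. The open balls of radius $D_a/2$ around the centers $a$ are disjoint, so no piece is matched twice. Thus $\kappa-k+|\supp g|$ pieces are unmatched.

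Put a token on the top node of each unmatched piece, and a token on $v_a$ for each $a\in\supp g$. Do the same for $(\xi^*,g^*)$. Every nonzero slack is at least $\eta^q$, so there are $O(\eta^{-q}W)$ tokens in all. Each node holds at most $2\omega+2\le t$ of them.

\emph{Step 2: regions.}
While the remaining tree holds more than $t$ tokens, mark a lowest node that, together with its remaining descendants, holds more than $t$ tokens, and remove that node and those descendants. This creates $O(\eta^{-q}W/t)$ marks. Then, in $\T$, also mark the lowest common ancestor of every two marked nodes. This at most doubles the number of marks.

The \emph{regions} are the individual marked nodes and the components of unmarked nodes. Each region holds at most $t$ tokens. A marked node has at most three boundary edges. A component has at most two, since two downward boundary edges would put a marked common ancestor inside it. The number $N$ of regions is either $1$ or $O(\eta^{-q}W/t)$.

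For a region $U$, let $\kappa_U$ and $\kappa^*_U$ count the pieces of the two plans whose top nodes lie in $U$. Let $k_U$ count the anchors in $U$. A matched piece and its anchor contribute equally to $\kappa_U$ and $k_U$, unless the piece crosses a boundary edge of $U$. At most $3\omega$ pieces do so. Hence $|\kappa_U-k_U|$ is at most $3\omega$ plus the number of tokens of $(\xi,g)$ in $U$. The same holds for $(\xi^*,g^*)$. Therefore $s_U:=\kappa^*_U-\kappa_U$ satisfies
\[
|s_U|\le t+6\omega\le2t.
\]

\emph{Step 3: a balanced exchange.}
Suppose first that $N>t$, and put $\theta=t/N$. The numbers $s_U-(\kappa^*-\kappa)/N$ lie in $[-4t,4t]$ and sum to zero. Order the regions so that all prefix sums of these numbers lie in $[-4t,4t]$. To do so, append a nonpositive term when the current sum is nonnegative, and a nonnegative term otherwise.

Choose a uniformly random cyclic \emph{window} of $t$ consecutive regions, independently of the hosts in $\xi^*$. Every node lies in the window with probability $\theta$. For every window, the sum of $s_U$ over its regions is at most $\theta(\kappa^*-\kappa)+8t$.

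Define $(\xi',g')$ by using $(\xi^*,g^*)$ for the nodes, placed points and anchors inside the window, and $(\xi,g)$ elsewhere. Then $\xi'$ obeys $g'$. If $g'_a\ne g_a$, then $v_a$ is in the window and holds a token. So $g'$ differs from $g$ in at most $t^2$ coordinates.

At most $3t$ edges leave the window, and each adds at most $\omega$ to the number of pieces. Thus $\kappa'\le\kappa+\theta(\kappa^*-\kappa)+11\omega t$. For large enough $c$,
\[
11\omega t=11\theta\omega N=\theta\cdot O(\omega\eta^{-q}W/t)\le\theta\eta W/2.
\]
Since $\kappa^*\le k$, it follows that
\begin{equation}\label{eq:pieces}
(\kappa'-k)^+\le(1-\theta)(\kappa-k)^++\theta\eta W/2.
\end{equation}

If $N\le t$, take the whole tree as the window and put $\theta=1$. Again at most $t^2$ coordinates change, and~\eqref{eq:pieces} holds because $\kappa'=\kappa^*\le k$.

\emph{Step 4: the cost of the exchange.}
Write $\beta'=\beta^{\rm out}+\beta^{\rm in}$, according to whether a guest is placed outside or inside the window. Let $g^{\rm in}$ equal $g^*$ on the centers anchored in the window, and zero elsewhere. We have $\beta^{\rm out}\le\beta$ and $g'\le g+g^{\rm in}\le g+g^*$. Hence
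\[
\ip{\beta'}{R+g'+p}\le\ip{\beta^{\rm out}}{R+g+p}+\ip{\beta}{g^{\rm in}}+\ip{\beta^{\rm in}}{R+g+g^*+p}.
\]
Each product on the right has only one random factor, and
\[
\E\,\beta^{\rm out}=(1-\theta)\beta,\qquad \E\,g^{\rm in}=\theta g^*,\qquad \E\,\beta^{\rm in}_a\le\theta\eta.
\]
Since $\|R+g^*+p\|_1=O(Z)$, we obtain
\[
\E\ip{\beta'}{R+g'+p}\le(1-\theta)\ip{\beta}{R+g+p}+\theta\bigl(\ip{\beta}{g^*}+\eta\|g\|_1+O(\eta Z)\bigr).
\]
Lemma~\ref{lem:target} also gives
\[
\E\,\ell'\le(1-\theta)\ell+\theta\bigl(Z^*+O(\eta Z)\bigr),\qquad
\E\|g'\|_1\le(1-\theta)\|g\|_1+\theta MZ.
\]
Combining these three bounds with~\eqref{eq:pieces},
\[
\E\,F_p(\xi',g')\le(1-\theta)F_p(g)+\theta\bigl(Z^*+O(\eta Z)+K\ip{\beta}{g^*}+K\eta\|g\|_1+K\eta W\bigr).
\]
By the stopping rule, the left side is at least $F_p(g)-\eta Z/|\T|$. As $\theta\ge1/|\T|$, rearranging gives
\[
F_p(g)\le Z^*+O(\eta Z)+K\ip{\beta}{g^*}+2K\eta\|g\|_1+K\eta(\kappa-k)^+.
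\]
The lemma follows from the identity
\[
F_p(g)=\Phi(\xi,g)+K\ip{\beta}{p}+2K\eta\|g\|_1+K(\kappa-k)^+.\qedhere
\]
\end{proof}

It remains to remove the term $\ip{\beta}{g^*-p}$ and to bound the running time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the standard multiplicative-weights guarantee~\cite{AHK}. Let $\tau\le1/2$, start from equal weights, and in round $j$ multiply $w_a$ by $1+\tau m^j_a$. The gain vector $m^j\in[0,1]^k$ may depend on the current weights. If $\hat w^j$ is the normalized weight vector before round $j$, then for every $a$,
\[
\sum_{j=1}^Jm^j_a\le\sum_{j=1}^J\ip{m^j}{\hat w^j}+\tau J+\frac{\ln k}{\tau}.
\]
Apply this with $m^j=\beta^j/b$. Since $\|g^*\|_1\le MZ$ and $p^j=MZ\hat w^j$, we get
\[
\frac1J\sum_{j=1}^J\ip{\beta^j}{g^*-p^j}\le2\tau bMZ=2\eta MZ.
\]
By Lemma~\ref{lem:exchange}, some round has $\Phi\le Z^*+O(\eta Z)$. This is at most $2Z$ provided $\eta\le\eta_0$, for a suitable constant power of two $\eta_0\le1/8$. Lemma~\ref{lem:realize} and the bound $Z=O(\OPT)=O(Z^*)$ now show that Algorithm~\ref{alg:main} returns a solution of cost $(1+O(\eta))Z^*$.

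To handle an unknown $\alpha$, run Algorithm~\ref{alg:main} for every power of two $\eta$ from $\eta_0$ down to a sufficiently small constant times $\varepsilon$, and keep the cheapest output. If $\alpha^{1/q}\le\eta_0$, the smallest of these values with $\eta\ge\alpha^{1/q}$ gives the claimed ratio. Otherwise $A$ has ratio $O(1)\le1+O(\alpha^{1/q})$. The output is never worse than $A$.

For the running time, fix $g$ and $p$. Making $x$ a guest of $a$ contributes
\[
d(x,a)^q+K\eta^{1-q}(R_a+g_a+p_a)/n_a
\]
to $F_p$, regardless of all other choices. So the set $\sigma(v)$ determines the best choice for every point placed at $v$. It also determines whether~\eqref{eq:obey1} and~\eqref{eq:obey2} hold for an anchor at $v$. Hence a bottom-up dynamic program computes $F_p(g)$ and an optimal plan. Its states consist of a node $v$, the set $\sigma(v)$, and the number of pieces with top strictly below $v$, which is at most $\omega|\T|$. The penalty $2K(\kappa-k)^+$ is added at the root. All numbers have $\mathrm{poly}(L/\eta)$ bits, so this takes time $(L/\eta)^{O(\omega)}$.

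Finally, consider the plan with $\sigma(v_a)=\{a\}$, all other sets empty, and every point of $V_a$ a guest of $a$. It obeys $g=0$ and shows that $F_p(0)=O(\eta^{1-q}Z)$. So Algorithm~\ref{alg:plan} makes $O(\eta^{-q}|\T|)$ iterations. Each examines $(k/\eta)^{O(t^2)}$ slack vectors. Since $J=\mathrm{poly}(n/\eta)$ and $t=O(\omega\varepsilon^{-q-1})$, the time bound follows.
\end{proof}

\section{Lower Bound for Unbounded Treewidth}

In this section we ask whether a richer class of predictions, such as planar graphs, can replace graphs of bounded treewidth. The obstacle is that a single grid is a perfect prediction for all clusterings at once.

\begin{lemma}\label{lem:grid}
Let $H$ be the grid on $\{0,\dots,2kn\}\times\{-2k,\dots,2k\}$, with the $j$-th point of $V$ identified with $(2kj,0)$. Then $H$ has error rate $0$ for every target.
\end{lemma}

\begin{proof}
Let $i(j)\in\{1,\dots,k\}$ be the cluster of the $j$-th point. Choose a function $f:\{0,\dots,2kn+1\}\to\{-2k,\dots,-2\}$ with $|f(s+1)-f(s)|\le1$ and $f(2kj)=-2i(j)$. This is possible because the prescribed values differ by less than $2k$. Define
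\[
P_i=\bigl\{(s,\,2i+f(s)),\ (s,\,2i+f(s+1))\ :\ 0\le s\le2kn\bigr\}.
\]
The two vertices listed for column $s$ are equal or adjacent, and the second is adjacent to the first vertex listed for column $s+1$. So $P_i$ is connected. Within a column, $P_i$ occupies at most two consecutive heights, and changing $i$ shifts them by at least $2$. So the sets are disjoint. Finally, $(2kj,0)\in P_{i(j)}$.
\end{proof}

Call a prediction \emph{$\alpha$-accurate} if it has error rate at most $\alpha$ for some optimal target.

\begin{theorem}\label{thm:planar}
Fix $\rho\ge1$. Suppose a polynomial-time algorithm achieves ratio $\rho$ whenever it is given a $0$-accurate planar prediction. Then ratio $\rho$ is achievable in polynomial time without predictions. For each fixed $\alpha>0$, the same holds for $\alpha$-accurate planar predictions that have no auxiliary vertices.
\end{theorem}

\begin{proof}
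For the first claim, run the algorithm with the grid of Lemma~\ref{lem:grid}.

For the second, let the grid have $s$ vertices and put $m=\lceil s/\alpha\rceil$. Replace each point by $m$ copies at distance zero from one another. Attach a new location $z$ by an edge of weight $\Delta$, where $\Delta^q>\rho mn\,\mathrm{diam}(G)^q$. Put at $z$ one point for each auxiliary grid vertex, and $m$ further points. Allow $k+1$ centers.

Every solution of cost at most $\rho m\,\OPT$ has a center at $z$, and it serves the original locations from at most $k$ original locations. Hence the new optimum is $m\,\OPT$, and a $\rho$-approximation for the new instance gives one for the old.

As the prediction, take the grid, extend each original point to a path through its copies, and add a separate path through the $m$ further points. This graph is planar and has no auxiliary vertices. Consider an optimal target of the old instance, extended by the cluster at $z$. The old clusters lie entirely in the sets of Lemma~\ref{lem:grid}, enlarged by their paths of copies. The separate path contains at least an $m/(m+s)\ge1-\alpha$ fraction of the cluster at $z$. So the prediction is $\alpha$-accurate.
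\end{proof}

Call a graph class $\mathcal H$ \emph{useful} if, for every $\varepsilon>0$, there are an $\alpha>0$ and a polynomial-time algorithm that achieves ratio $1+\varepsilon$ from every $\alpha$-accurate prediction in $\mathcal H$.

\begin{theorem}\label{thm:dichotomy}
Assume $\mathrm{P}\ne\mathrm{NP}$, and fix an integer $q\ge1$. A minor-closed class is useful if and only if it has bounded treewidth.
\end{theorem}

\begin{proof}
Classes of bounded treewidth are useful by Theorem~\ref{thm:main}. A minor-closed class of unbounded treewidth contains every planar graph~\cite{RS}. If such a class were useful, Theorem~\ref{thm:planar} would give a polynomial-time $(1+\varepsilon)$-approximation without predictions for every $\varepsilon>0$.

This contradicts the APX-hardness of minimum dominating set in graphs of maximum degree $3$~\cite{AK}. Given such a graph, put adjacent vertices at distance $1$ and all other pairs at distance $2$. A set of $k$ centers that leaves $r$ vertices undominated has cost $n-k+(2^q-1)r$. Try every $k$, padding the output to exactly $k$ centers. When $k$ is the domination number, we have $k\ge n/4$, and a $(1+\varepsilon)$-approximation leaves $r\le\varepsilon n\le4\varepsilon k$ vertices undominated. Adding them gives a dominating set of size at most $(1+4\varepsilon)k$.
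\end{proof}

\end{document}
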